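\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Span}{\operatorname{Span}}

\begin{document}

\title{A short proof of the numerical convergence rate of re-scale boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Re-scale boosting (RBoosting) shrinks the current estimator by a
prescribed factor each time it adds a weak learner. Lin, Wang and Xu
showed that, after $k$ iterations, its empirical risk exceeds that of
any competitor $h$ by at most $C(\|h\|_1^2+\log k)/k$. Their proof
requires an estimate of the size of the iterates and a lemma on
recursive sequences. We replace it by one short induction. The idea is
to write the trial point of the line search as a convex combination of
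$h$ and a small perturbation of the current estimator, so that the size
of the iterates never enters. The argument uses fewer assumptions,
gives an explicit constant and removes the logarithm.
\end{abstract}

\section{Introduction}

Many methods for regression and classification minimize a convex
empirical risk over linear combinations of simple prediction rules.
Boosting does this greedily: it picks the rule of steepest descent and
then searches along it \cite{Friedman2001}. The number of iterations is
also the number of terms in the estimator, so the speed at which the
risk decreases matters both computationally and statistically.

The plain greedy scheme does not attain the best rate of nonlinear
approximation \cite{DeVore1996}. Some variants restrict the step size
\cite{Zhang2005}, while others relax the previous estimator
\cite{Barron2008,Temlyakov2008,Zhang2003}. The re-scale boosting
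(RBoosting) of Lin, Wang and Xu \cite{Lin2015} is of the second kind.
Their main theorem \cite[Th.~1]{Lin2015} bounds the empirical risk
$Q_m$ of the $k$-th estimator by
\begin{equation}\label{old}
   Q_m(f_k)-Q_m(h)\le C(\|h\|_1^2+\log k)k^{-1}
\end{equation}
for every $h$ in the span of the weak learners.

The proof in \cite{Lin2015} has three parts. A positive lower bound on
the curvature controls the squared step sizes, and a condition on the
dictionary turns this into a uniform bound of order $\sqrt{\log k}$ on
$f_k$. A smoothness estimate then gives a recursion for the error.
Finally, a lemma on sequences adapted from \cite{Temlyakov2008} solves
the recursion. Later work treats the $L_2$ loss \cite{Xu2015},
classification \cite{Wang2019} and a truncated variant \cite{Lin2022}.
(We have not seen the full texts of the last two.)

Our purpose is to prove (\ref{old}) using only convexity and Taylor's
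formula in one variable. The proof has no estimate of the iterates and
no lemma on sequences. As a result, it needs neither the condition on
the dictionary nor a positive lower bound on the curvature, and it
yields (\ref{old}) without the term $\log k$.

Section II recalls the algorithm and relates the idea of the proof to
earlier work. Section III states the results. Section IV contains the
whole proof for the initial estimator $f_0=0$, which is the case
analyzed in \cite{Lin2015}. Section V extends it to any $f_0$, and
Section VI closes with two remarks.

\section{Re-scale boosting}

Given samples $(X_1,Y_1),\dots,(X_m,Y_m)$ and a loss $\phi$, the
empirical risk is
\[
   Q_m(f)=\frac1m\sum_{i=1}^m\phi(f(X_i),Y_i).
\]
We write $Q_m'(f,v)$ and $Q_m''(f,v)$ for the first and second
derivatives of $s\mapsto Q_m(f+sv)$ at $s=0$. Let
$S=\{g_1,\dots,g_n\}$ be the dictionary of weak learners. All
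estimators, competitors and directions below lie in $\Span(S)$, which
carries the norm
\[
   \|h\|_1=\min\Big\{\sum_{j=1}^n|a_j| : h=\sum_{j=1}^na_jg_j\Big\}.
\]

We follow the usual convention that $S=-S$, so the minimum is attained
with all $a_j\ge0$. This convention is implicit in
\cite[Lemma~3]{Lin2015}, and (\ref{old}) is false without
it.\footnote{Let $e_i$ be the indicator of $X_i$, the samples being
distinct. Take the $L_2$ loss, $m=2$, $(Y_1,Y_2)=(-1,0)$,
$S=\{e_1,e_2\}$ and $f_0=0$. Algorithm \ref{alg} always selects $e_2$
and never moves, while $Q_m(0)-Q_m(-e_1)=1/2$.} We index the algorithm
as in the proof of \cite[Th.~1]{Lin2015}.

\begin{algorithm}[H]
\caption{Re-scale boosting \cite{Lin2015}}\label{alg}
\begin{algorithmic}
\STATE Step 1 (Initialization): Fix $f_0\in\Span(S)$ and shrinkage
degrees $\alpha_1,\alpha_2,\dots$, and set $k=1$.
\STATE Step 2 (Projection of gradient): Choose $g_k^*\in S$ minimizing
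$Q_m'(f_{k-1},g)$ over $g\in S$.
\STATE Step 3 (Line search): Choose $\beta_k^*$ minimizing
$Q_m((1-\alpha_k)f_{k-1}+\beta g_k^*)$ over $\beta\in\mathbf R$, and set
\[
   f_k=(1-\alpha_k)f_{k-1}+\beta_k^*g_k^*.
\]
\STATE Step 4 (Iteration): Replace $k$ by $k+1$ and return to Step 2.
\end{algorithmic}
\end{algorithm}

Fix $h$ and put $A=\|h\|_1$. Since $h$ is a nonnegative combination of
weak learners with total weight $A$, Step 2 gives
\begin{equation}\label{greedy}
   Q_m'(f_{k-1},Ag_k^*-h)\le0.
\end{equation}
It is standard, for Frank--Wolfe and relaxed greedy algorithms, to
combine (\ref{greedy}) with the trial step $\beta=\alpha_kA$ and to
conclude by induction \cite{Barron2008,Frank1956,Jaggi2013,Zhang2003}.
For a general loss, one usually expands $Q_m$ about $f_{k-1}$ along the
increment $\alpha_k(Ag_k^*-f_{k-1})$. The remainder then involves the
norm of $f_{k-1}$. This is why \cite{Lin2015} estimates the iterates.
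The analyses of related algorithms in
\cite{Dereventsov2020,Temlyakov2012} assume instead that
$\{f:Q_m(f)\le Q_m(0)\}$ is bounded.

We keep the trial step but apply convexity before expanding, by means
of the identity
\begin{equation}\label{identity}
   (1-\alpha_k)f_{k-1}+\alpha_kAg_k^*
   =(1-\alpha_k)(f_{k-1}+v)+\alpha_kh,
   \qquad
   v=\frac{\alpha_k}{1-\alpha_k}(Ag_k^*-h).
\end{equation}
Only $Q_m(f_{k-1}+v)$ remains to be estimated. Its first-order term is
nonpositive by (\ref{greedy}), and $\|v\|_1$ is bounded in terms of $A$
and $\alpha_k$ alone.

The closest precursor we know is Temlyakov's analysis of the greedy
algorithm with weakness and relaxation \cite{Temlyakov2008}; see also
\cite[Sec.~3.2]{Gasnikov2024}. There the objective is the norm of a
residual, and the factor $1-\alpha_k$ is taken out of the norm by
homogeneity. Identity (\ref{identity}) carries this device over to a
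general loss, with $h$ in place of the target function and convexity in
place of homogeneity.

\section{Theoretical behaviors of RBoosting}

We need one assumption.

\begin{assumption}\label{ass}
Each $\phi(\cdot,Y_i)$ is convex and twice differentiable on
$\mathbf R$, and there is $L>0$ such that
\[
   Q_m''(f,g)\le L\quad\text{whenever } g\in S
   \text{ and } Q_m(f)<Q_m(0).
\]
\end{assumption}

Convexity and twice differentiability are used throughout the proof in
\cite{Lin2015}. The displayed condition is the upper bound in
\cite[Assumption~2(ii)]{Lin2015}, taken at the level $c_2=Q_m(0)$. Thus
Assumption \ref{ass} is a part of the hypotheses of (\ref{old}). In
particular, no curvature bound is assumed outside the sublevel set, and
this set may be unbounded.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $f_k$ be given by Algorithm
\ref{alg} with $f_0=0$ and $\alpha_k=\frac3{k+3}$. Then, for all
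$k\ge1$ and $h\in\Span(S)$,
\begin{equation}\label{new}
   Q_m(f_k)-Q_m(h)\le\frac{27L\,\|h\|_1^2}{k+1}.
\end{equation}
In particular, (\ref{old}) holds with $C=27L$.
\end{theorem}

Suppose for example that $|g|\le1$ for all $g\in S$. One can take $L=2$
for the $L_2$ loss and, with labels $\pm1$, $L=1/4$ for the logistic
loss. For the exponential loss one can take $L=1$, because
$Q_m''(f,g)\le Q_m(f)$ and $Q_m(0)=1$.

The familiar example of an orthonormal dictionary shows that
(\ref{new}) is sharp up to the absolute constant. Take the $L_2$ loss,
$m=2k$, $S=\{\pm\sqrt m\,e_i\}$ and $Y_i=m^{-1/2}$. The interpolant $h$
has $\|h\|_1=1$ and $Q_m(h)=0$, and $L=2$. Any combination of $k$ weak
learners vanishes at $k$ or more samples, so its risk is at least
$1/(4k)$.

The algorithm in \cite{Lin2015} allows any $f_0$, although the
expansion of $f_k$ in the proof there takes $f_0=0$. For other initial
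values, the constant in (\ref{old}) must depend on $f_0$. Indeed, take
the $L_2$ loss, $S=\{\pm e_i\}$ and $f_0=R\sum_ie_i$. After $k<m$
iterations some coordinate has only been shrunk, so
$Q_m(f_k)\to\infty$ as $R\to\infty$. With this dependence, the same
induction covers every $f_0$.

\begin{theorem}\label{start}
Let Assumption \ref{ass} hold, let each $\phi''(\cdot,Y_i)$ be
continuous, and let $Q_m$ be bounded below. Run Algorithm \ref{alg}
with $\alpha_k=\frac3{k+3}$ from any $f_0$, and put
$\delta=\max\{Q_m(0),Q_m(f_0)\}-\inf Q_m$. There is a constant $L'$,
depending only on $Q_m$, $S$ and $\delta$, such that for all $k\ge1$
and $h\in\Span(S)$,
\[
   Q_m(f_k)-Q_m(h)\le\frac{27L'\|h\|_1^2+2\delta}{k+1}.
\]
Any positive upper bound for $Q_m''(f,g)$ over $g\in S$ and
$Q_m(f)<Q_m(0)+\delta$ can serve as $L'$.
\end{theorem}

The lower bound on $Q_m$ is also contained in
\cite[Assumption~2(ii)]{Lin2015}. Continuity of $\phi''$ is used only
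to show that $L'$ exists. In the three examples above, one can take
$L'=2$, $1/4$ and $1+\delta$, respectively.

\section{Proof of Theorem \ref{main}}

We need the standard quadratic upper bound for a smooth function, in a
form that uses the curvature only on a sublevel set. Write
\[
   T(f,v)=Q_m(f)+Q_m'(f,v)+\frac L2\|v\|_1^2 .
\]

\begin{lemma}\label{taylor}
Let $L>0$ and $c$ be such that $Q_m''(u,g)\le L$ whenever $g\in S$ and
$Q_m(u)<c$. If $Q_m(f)\le c$ and $T(f,v)\le c$, then
$Q_m(f+v)\le T(f,v)$.
\end{lemma}

\begin{IEEEproof}
Assume $v\ne0$. The quadratic form $Q_m''(u,\cdot)$ is nonnegative, so
its square root obeys the triangle inequality. Hence
$Q_m''(u,v)\le L\|v\|_1^2$ whenever $Q_m(u)<c$.

Put $\psi(s)=Q_m(f+sv)$ and $p(s)=T(f,sv)$. The parabola $p$ is
strictly convex and $p(0),p(1)\le c$, so $p<c$ on $(0,1)$. Also
$\psi(s)<c$ for small $s>0$, since either $\psi(0)<c$ or
$\psi'(0)=p'(0)<0$. Let $s\in(0,1]$ be maximal with $\psi<c$ on
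$(0,s)$. Taylor's formula gives $\psi(s)\le p(s)$. If $s<1$, then
$\psi(s)<c$, which contradicts maximality. So $\psi(1)\le p(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Put $\gamma_k=27L/(k+1)$. We prove by induction on $k$ that
\begin{equation}\label{claim}
   Q_m(f_k)\le Q_m(h)+\gamma_k\|h\|_1^2\qquad\text{for all }h,
\end{equation}
using Lemma \ref{taylor} with $c=Q_m(0)$.

Fix $k$ and $h$. We may replace $h$ by the multiple $\lambda h$,
$0\le\lambda\le1$, that makes the right side of (\ref{claim}) smallest.
For this new $h$, put $A=\|h\|_1$. The function
$Q_m(\lambda h)+\gamma_k\lambda^2A^2$ is now minimal on $[0,1]$ at
$\lambda=1$, so $Q_m'(h,h)+2\gamma_kA^2\le0$. By convexity,
\begin{equation}\label{room}
   Q_m(h)+2\gamma_kA^2\le Q_m(h)-Q_m'(h,h)\le Q_m(0).
\end{equation}

If $k=1$, then (\ref{greedy}), convexity and (\ref{room}) give
\[
   T(0,Ag_1^*)\le Q_m(0)+Q_m'(0,h)+\frac L2A^2
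   \le Q_m(h)+\gamma_1A^2\le Q_m(0).
\]
The line search and Lemma \ref{taylor} yield
$Q_m(f_1)\le Q_m(Ag_1^*)\le T(0,Ag_1^*)$, which proves (\ref{claim}).

If $k\ge2$, take $v=\frac3k(Ag_k^*-h)$ as in (\ref{identity}), so that
$\|v\|_1\le6A/k$. We have $\gamma_{k-1}=(1+1/k)\gamma_k$ and
$18L/k^2\le\gamma_k/k$. The induction hypothesis and (\ref{greedy})
therefore give
\begin{equation}\label{model}
   T(f_{k-1},v)\le Q_m(h)+\Big(\gamma_{k-1}+\frac{18L}{k^2}\Big)A^2
   \le Q_m(h)+\Big(1+\frac2k\Big)\gamma_kA^2 .
\end{equation}
This is at most $Q_m(0)$ by (\ref{room}). Also
$Q_m(f_{k-1})\le Q_m(0)$, by the induction hypothesis for the
competitor $0$. So Lemma \ref{taylor} bounds $Q_m(f_{k-1}+v)$ by the
right side of (\ref{model}). By the line search, (\ref{identity}) and
convexity,
\begin{align}
   Q_m(f_k)&\le(1-\alpha_k)Q_m(f_{k-1}+v)+\alpha_kQ_m(h)\label{step}\\
   &\le Q_m(h)+\frac{k+2}{k+3}\,\gamma_kA^2.\nonumber
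\end{align}
This gives (\ref{claim}) and completes the induction.
\end{IEEEproof}

\section{Proof of Theorem \ref{start}}

\begin{IEEEproof}[Proof of Theorem \ref{start}]
Taking $\beta=0$ in the line search and using convexity, we get
\begin{equation}\label{zero}
   Q_m(f_k)\le(1-\alpha_k)Q_m(f_{k-1})+\alpha_kQ_m(0).
\end{equation}

Put $c=Q_m(0)+\delta$, and suppose first that $L'>0$ bounds
$Q_m''(f,g)$ for $g\in S$ and $Q_m(f)<c$. Define $T$ and $\gamma_k$
with $L'$ in place of $L$, and put $\delta_k=2\delta/(k+1)$. We prove
(\ref{claim}) with $\delta_k$ added to its right side. For $k=1$,
(\ref{zero}) gives
$Q_m(f_1)\le\max\{Q_m(0),Q_m(f_0)\}\le Q_m(h)+\delta_1$. For $k\ge2$,
arrange (\ref{room}) and choose $v$ as before. The induction hypothesis
gives $Q_m(f_{k-1})\le c$ and, as in (\ref{model}),
\[
   T(f_{k-1},v)\le Q_m(h)+\Big(1+\frac2k\Big)\gamma_kA^2+\delta_{k-1}\le c.
\]
Lemma \ref{taylor} and (\ref{step}) finish the induction, because
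$(1-\alpha_k)\delta_{k-1}\le\delta_k$.

It remains to find $L'$. If $0$ minimizes $Q_m$, any $L'>0$ will do,
since (\ref{zero}) and $1-\alpha_k\le k/(k+1)$ give
$Q_m(f_k)-Q_m(0)\le\delta/(k+1)$. Otherwise fix $w$ with
$Q_m(w)<Q_m(0)$. We bound each term of the sum
\[
   Q_m''(f,g)=\frac1m\sum_{i=1}^m\phi''(f(X_i),Y_i)\,g(X_i)^2 .
\]
Fix $i$ such that $g(X_i)\ne0$ for some $g\in S$, and consider the
nonempty intervals
\[
   I=\{f(X_i):Q_m(f)<Q_m(0)\}\subseteq J=\{f(X_i):Q_m(f)<c\}.
\]
All terms of the sum are nonnegative, so Assumption \ref{ass} bounds
$\phi''(\cdot,Y_i)$ on $I$. For small $\theta>0$, convexity shows that
$f\mapsto(1-\theta)w+\theta f$ maps $\{Q_m<c\}$ into
$\{Q_m<Q_m(0)\}$. Thus $J$ is unbounded above or below only if $I$ is,
and $J\setminus I$ is bounded. By continuity, $\phi''(\cdot,Y_i)$ is
bounded on $J$. Since $S$ is finite, this provides $L'$.
\end{IEEEproof}

\section{Conclusion and further discussions}

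The numerical convergence rate of RBoosting follows from identity
(\ref{identity}), convexity and one Taylor estimate. The logarithm in
(\ref{old}) came from estimating the iterates, and it disappears with
that estimate. We end with two remarks.

\begin{remark}
The rescaling of $h$ in (\ref{room}) and the maximality argument in
Lemma \ref{taylor} only keep the Taylor expansion inside the sublevel
set. (Optimizing over multiples is a known device. The algorithms of
\cite{Dereventsov2020} and the scaled AdaBoost of \cite{Mukherjee2013}
apply it to the iterate; here it is applied to the competitor, and only
in the analysis.) If the curvature bound holds everywhere, as for the
$L_2$ and logistic losses, both can be dropped. For any $f_0$ and any
$\alpha_k\in(0,1)$, (\ref{greedy}) and (\ref{identity}) then give at
once
\[
   Q_m(f_k)-Q_m(h)\le(1-\alpha_k)\big(Q_m(f_{k-1})-Q_m(h)\big)
   +\frac{2L\alpha_k^2}{1-\alpha_k}\|h\|_1^2 .
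\]
\end{remark}

\begin{remark}
Our results concern the empirical risk. The generalization bound
\cite[Th.~2]{Lin2015} is derived there from (\ref{old}), a
concentration inequality and a uniform bound on $f_k$. Theorem
\ref{main} can replace the first of these ingredients. We make no claim
about the other two.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Barron2008}
A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, ``Approximation and
learning by greedy algorithms,'' \emph{Ann. Statist.}, vol.~36,
pp.~64--94, 2008.

\bibitem{Dereventsov2020}
A. V. Dereventsov and V. N. Temlyakov, ``Biorthogonal greedy algorithms
in convex optimization,'' arXiv:2001.05530, 2020.

\bibitem{DeVore1996}
R. A. DeVore and V. N. Temlyakov, ``Some remarks on greedy
algorithms,'' \emph{Adv. Comput. Math.}, vol.~5, pp.~173--187, 1996.

\bibitem{Frank1956}
M. Frank and P. Wolfe, ``An algorithm for quadratic programming,''
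\emph{Naval Res. Logist. Quart.}, vol.~3, pp.~95--110, 1956.

\bibitem{Friedman2001}
J. H. Friedman, ``Greedy function approximation: a gradient boosting
machine,'' \emph{Ann. Statist.}, vol.~29, pp.~1189--1232, 2001.

\bibitem{Gasnikov2024}
A. Gasnikov and V. Temlyakov, ``On greedy approximation in complex
Banach spaces,'' arXiv:2408.03214, 2024.

\bibitem{Jaggi2013}
M. Jaggi, ``Revisiting Frank--Wolfe: projection-free sparse convex
optimization,'' in \emph{Proc. ICML}, 2013.

\bibitem{Lin2022}
S.-B. Lin, S. Tang, Y. Wang and D. Wang, ``Toward efficient ensemble
learning with structure constraints: convergent algorithms and
applications,'' \emph{INFORMS J. Comput.}, 2022,
doi:10.1287/ijoc.2022.1224.

\bibitem{Lin2015}
S. Lin, Y. Wang and L. Xu, ``Re-scale boosting for regression and
classification,'' arXiv:1505.01371, 2015.

\bibitem{Mukherjee2013}
I. Mukherjee, C. Rudin and R. E. Schapire, ``The rate of convergence of
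AdaBoost,'' \emph{J. Mach. Learn. Res.}, vol.~14, pp.~2315--2347, 2013.

\bibitem{Temlyakov2008}
V. N. Temlyakov, ``Relaxation in greedy approximation,'' \emph{Constr.
Approx.}, vol.~28, pp.~1--25, 2008.

\bibitem{Temlyakov2012}
V. N. Temlyakov, ``Greedy approximation in convex optimization,''
arXiv:1206.0392, 2012.

\bibitem{Wang2019}
Y. Wang, X. Liao and S. Lin, ``Rescaled boosting in classification,''
\emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~30, 2019.

\bibitem{Xu2015}
L. Xu, S. Lin, Y. Wang and Z. Xu, ``Shrinkage degree in $L_2$-re-scale
boosting for regression,'' arXiv:1505.04369, 2015.

\bibitem{Zhang2003}
T. Zhang, ``Sequential greedy approximation for certain convex
optimization problems,'' \emph{IEEE Trans. Inform. Theory}, vol.~49,
pp.~682--691, 2003.

\bibitem{Zhang2005}
T. Zhang and B. Yu, ``Boosting with early stopping: convergence and
consistency,'' \emph{Ann. Statist.}, vol.~33, pp.~1538--1579, 2005.

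\end{thebibliography}

\end{document}
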